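# PAC Apprenticeship Learning with Continuous Actions: The Exponential Cost of Outperforming a Boltzmann Expert

Claude

*Autonomous unpublished manuscript*

## Abstract

An apprentice that learns from noisy demonstrations should eventually act better than its teacher. For finite state-action spaces, Bajgar et al. (2025) proved that Bayesian active inverse reinforcement learning (IRL) reaches a probably-approximately-correct (PAC) policy after polynomially many queries, and they proposed continuous spaces as the next step. We determine how far such a guarantee extends when actions lie in $\mathbb R^d$ and the optimal Q-function is concave in the action. A Boltzmann expert with rationality $\beta$ and discount $\gamma$ then has regret at most $d/(\beta(1-\gamma))$. We show that certifying a fraction $\alpha<1$ of this regret takes, in the worst case and up to lower-order factors,
$$\exp\big(\Theta(d\,(\alpha-1-\log\alpha))\big)$$
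expert actions per state. Improving on the expert by even one percent therefore has exponential cost for every acquisition function. This remains true with one unknown bit per state and with smooth, strongly concave rewards. The matching learner averages the demonstrations in a suitably dense region, and its analysis rests on the thin-shell theorem.

## 1 Introduction

Russell (1998) proposed recovering an agent's objective from its behaviour. One attraction of this idea is that an apprentice who knows the objective need not inherit the teacher's mistakes. Bayesian IRL (Ramachandran & Amir, 2007) models those mistakes by a Boltzmann-rational expert, who chooses better actions more often. With enough demonstrations, the apprentice can find the best action and take it every time.

However, demonstrations are expensive. Bajgar et al. (2025) bounded the number that an active learner needs. Their acquisition function, PAC-EIG, certifies regret $\epsilon$ with posterior probability $1-\delta$ after
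$$O\!\left(\frac{|\mathcal S|^2|\mathcal A|^7}{\delta\,(1-e^{-\beta(1-\gamma)\epsilon})^2}\right)$$
queries in expectation. Their motivating domains are driving and robotics, and they designed their methods with continuous spaces in mind.

A continuous version of this guarantee needs some structure, because an arbitrary reward can hide a narrow spike. The natural assumption is that the Q-function is concave in the action, as in linear control with convex costs. One might then hope to replace $|\mathcal A|$ by a polynomial in the action dimension. We show that this is possible essentially only for regret levels that the expert is already guaranteed to meet.

Our contributions are as follows:

1. We construct two concave rewards whose experts are exponentially hard to distinguish, although no action is appreciably better than the expert under both.
2. We give a learner that matches the resulting lower bounds up to a universal factor in the exponent, at every accuracy.
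3. At high accuracy, we determine the cost per state to be $(\Theta(1/\alpha))^{d+2}$, up to a logarithm.
4. We show that the exponential cost persists with bounded actions and a condition number independent of $d$.

## 2 Task formulation

Consider an infinite-horizon Markov decision process (MDP) with $S$ states and a closed convex action set $\mathcal A\subseteq\mathbb R^d$ with nonempty interior. The transitions, the discount $\gamma\in(0,1)$ and the initial distribution are known. The reward $r$ is drawn from a known prior.

Fix a known $\beta>0$. We call $r$ *admissible* if, in every state, $Q_r^*(s,\cdot)$ is finite, concave and upper semicontinuous on $\mathcal A$, and $e^{\beta Q^*_r(s,\cdot)}$ is integrable. An optimal action then exists. When queried at $s$, the expert returns an independent action with Lebesgue density
$$\pi^{\mathrm E}(a\mid s)\propto e^{\beta Q_r^*(s,a)},\qquad a\in\mathcal A .$$

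Let $R_r^\pi$ be the regret of a deterministic stationary policy $\pi$ from the initial distribution. Given data $\mathcal D$, the policy is *$(\epsilon,\delta)$-PAC* if $\mathbb P[R_r^\pi>\epsilon\mid\mathcal D]\le\delta$.

A *learner* chooses queries adaptively, may randomize, and stops almost surely with a PAC policy. Its *cost* is the expected number of expert actions it observes. This also covers trajectory queries charged by their length, since known transitions let the learner simulate a trajectory one action at a time.

We write $N^*$ for the infimal cost in the worst case over MDPs and priors on admissible rewards, with $S,d,\beta,\gamma,\epsilon,\delta$ fixed.

**Notation.** The scaled immediate regret is $g_s(a)=\beta(V^*(s)-Q^*(s,a))$, set to $+\infty$ outside $\mathcal A$. It is convex with minimum zero, and the expert's density is proportional to $e^{-g_s}$. Let $\nu^\pi$ be the discounted state occupancy, normalized to sum to one. The performance difference lemma (Kakade & Langford, 2002) gives
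$$R^\pi_r\le\epsilon\iff\sum_s\nu^\pi(s)\,g_s(\pi(s))\le\alpha d,\qquad\text{where }\ \alpha:=\frac{\beta(1-\gamma)\epsilon}{d}.\tag{1}$$
The expert always has $\mathbb E g_s\le d$ (Lemma 3), with equality for $g_s(a)=|a|$. Thus $\alpha$ is the target regret as a fraction of the expert's worst-case regret.

Throughout, $d\ge2$ and $0<\delta\le1/4$. We write $|\cdot|$ for Euclidean norm and for volume. The letters $c,C$ denote positive universal constants that may change between occurrences.

## 3 Related work

### 3.1 Learning from noisy demonstrations

Active IRL originates with Lopes et al. (2009). Our query model and posterior PAC criterion are those of Bajgar et al. (2025). Their proof divides the entropy of a discretized regret variable by a lower bound on the expected information gain (EIG) per query. In our example the entropy stays small, but the EIG is exponentially small.

Sekhari et al. (2023) and Sriraman et al. (2026) study how interaction helps in imitating a noisy expert. Simchowitz et al. (2025) show that imitation errors can compound exponentially in the horizon when actions are continuous. Our obstruction needs no dynamics and survives arbitrary interaction. Schlaginhaufen & Kamgarpour (2026) give large-sample minimax rates for reward parameters. Our question concerns policy regret and its dependence on the action dimension.

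### 3.2 Finding a mode from samples

In one state, our task is to find a near-mode of a log-concave density, with error measured in log-density. Locating a mode through a small set of high empirical mass is a classical idea (Chernoff, 1964; Sager, 1979), as is the use of minimum-volume ellipsoids (Rousseeuw, 1985).

The closest statistical result is due to Arias-Castro et al. (2022). In fixed dimension, they obtain the minimax location error $n^{-1/(d+2)}$ for densities with a conical peak, which anticipates the power $d+2$ below. Our bounds cover all log-concave densities and track the dimension. Balkanski & Singer (2017) prove exponential lower bounds for convex optimization from sampled function values. In our problem no values are observed, and the sampling distribution carries all the information.

To our knowledge, neither the threshold at $\alpha=1$ nor the exponent around it was previously known.

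### 3.3 Geometry of log-concave measures

The bound $\mathbb E g_s\le d$ is standard; see Kalai & Vempala (2006) and Bobkov & Madiman (2011). Our upper bound uses the thin-shell theorem of Klartag & Lehec (2025) and the improved Lichnerowicz inequality of Klartag (2023). Brazitikos & Milman (2026) derive small-ball estimates from thin-shell bounds through Gaussian tilts. Lemma 5 is an estimate of that kind. We prove the form we need and claim no novelty for it.

## 4 Method

By convexity, the mean expert action has scaled regret at most $d$. To improve on it, we average only the demonstrations that fall in a dense region.

Fix a state with expert distribution $\mu$. Let $\mathcal C$ be a family of convex bodies closed under translation and positive scaling. For $\theta\in(0,1]$, define
$$\operatorname{score}(P)=\frac{\mu(P)}{|P|^\theta},\qquad \Lambda=\sup_{P\in\mathcal C}\operatorname{score}(P).$$
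The supremum is finite because $\mu$ has a bounded density.

If the demonstrations in $P$ have mean scaled regret above $(1-\theta)d$, then shrinking $P$ slightly towards the optimal action raises its score. A set of maximal score must therefore contain good demonstrations. The score can be estimated without knowing where the optimal action is.

Given a mass threshold $p$, a tolerance $\tau$ and a batch size $n$, the procedure is:

1. Draw $n$ demonstrations, with empirical distribution $\hat\mu$. Call $P\in\mathcal C$ a *candidate* if $\hat\mu(P)\ge p/4$.
2. Choose a candidate $\hat P$ whose empirical score is at least $e^{-\tau/2}$ times the supremum over candidates.
3. Draw $n$ fresh demonstrations and return the average of those in $\hat P$.

If a step is impossible, return any action. We use ellipsoids and small $\theta$ when $\alpha$ is near one, and polytopes with $\theta=1$ otherwise. The prior is used only to check the PAC condition at the end.

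## 5 The cost of a PAC policy

The analysis has three parts, with full proofs in Appendices A and B.

1. An expert with $g(a)=|a|$ almost always acts near the sphere of radius $d$ and near the equator $a_1=0$. Without changing the reward there, we can move the optimum far towards either pole and preserve concavity.
2. Averaging over an ellipsoid of nearly maximal score improves the bound $d$ by an amount of order $\theta d$. The thin-shell theorem implies that such an ellipsoid has mass at least $c\,e^{-C\theta^2d}$, so it can be found from samples.
3. At high accuracy, the relevant region can have mass as small as $(\Theta(\alpha))^d$, and density differences of order $\alpha d$ must be resolved within it.

This leads to the following two theorems.

**Theorem 1 (lower bounds).** *For every $\alpha\in(0,1)$,*
$$N^*\ge\frac16\left\lceil\frac{(1-\alpha)S}{4}\right\rceil e^{(1-\alpha)^2d/32}.\tag{2}$$
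*If $\alpha\le1/300$, then also*
$$N^*\ge\frac S6\,(300\,\alpha)^{-(d+2)}.\tag{3}$$

**Theorem 2 (upper bounds).** *For $\alpha\in[1/2,1]$,*
$$N^*\le C\,S\,d^3\,e^{C(1-\alpha)^2d}\log\frac S\delta.\tag{4}$$
*For every $\alpha\in(0,1]$,*
$$N^*\le S\,(C/\alpha)^{d+2}\log\frac{S}{\alpha\delta}.\tag{5}$$

One rate function describes both regimes.

**Corollary 1.** *Let $h(\alpha)=\alpha-1-\log\alpha$. For $0<\alpha\le1-d^{-1/2}$,*
$$c\,d\,h(\alpha)-C\log d\ \le\ \log\frac{N^*}{S}\ \le\ C\,d\,h(\alpha)+C\log d+\log\log\frac S\delta .$$

When $g(a)=|a|$, a single demonstration has scaled regret at most $\alpha d$ with probability $e^{-dh(\alpha)+O(\log d)}$. So, up to the constant in the exponent, learning a good action costs as much as waiting for this expert to take one by chance.

For fixed $S$ and $\delta$, large $d$, and a budget $n$ with $d^C\le n\le e^{cd}$, bounds (2) and (4) show that the smallest regret certifiable in the worst case is
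$$\frac{d-\Theta(\sqrt{d\log n})}{\beta(1-\gamma)}.$$
In particular, for $\alpha\le1$ the cost is polynomial in $d$ exactly when $1-\alpha=O(\sqrt{\log d/d})$.

The next result identifies which step of the finite-action argument fails, and shows that regularity does not repair it.

**Proposition 1.** *Let $\alpha\in(0,1)$.*

*(i) In the instance proving (2), the prior has entropy $S\log2$ and initially no policy is PAC. After any history, every single-action query has EIG at most $3\log(2)\,e^{-(1-\alpha)^2d/32}$ about any function of the reward.*

*(ii) There is an instance in which $\mathcal A$ is a ball, every $Q^*(s,\cdot)$ is strongly concave with Lipschitz gradient and condition number at most $C(1-\alpha)^{-4}$, and every learner has cost at least*
$$\frac1{14}\left\lceil\frac{(1-\alpha)S}{8}\right\rceil e^{(1-\alpha)^2d/230}.$$

**Extension to other policies.** All lower bounds also hold for randomized and history-dependent apprentices. Their instances have only absorbing states, so replacing a policy by its discounted mean action in each state cannot increase its regret.

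## 6 Discussion and conclusion

With finitely many actions, polynomially many demonstrations remove the effect of the expert's noise. With concave continuous actions, they remove only a vanishing fraction of it in the worst case, whichever acquisition function is used.

Polynomial guarantees for continuous active IRL therefore need assumptions that support extrapolation to actions the expert almost never takes. Exactly quadratic Q-functions on $\mathbb R^d$ are one example: the expert is Gaussian, and the mean of $n$ demonstrations has expected scaled regret $d/(2n)$. Proposition 1 shows that dimension-free upper and lower curvature bounds are not sufficient in general.

Our upper bounds assume finitely many states and make no claim about running time. We have not determined the best constant in the exponent for fixed $\alpha$, although (3) and (5) show that it tends to one as $\alpha\to0$.

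## Impact statement

These results identify a setting in which demonstrations alone cannot efficiently support a claim that a system outperforms its teacher. They may help practitioners see when such a claim rests on the reward model.

# Supplementary Materials

## A Failure modes shared by all learners

All our hard environments have the same form. Take convex functions $f_+,f_-$ on $\mathcal A$, set $g_\pm=f_\pm-\min f_\pm$, and let $\mu_\pm$ have density proportional to $e^{-f_\pm}$. Make all $S$ states absorbing, with uniform initial distribution. Draw independent uniform signs $\sigma_s$ and set $r(s,a)=-g_{\sigma_s}(a)/\beta$.

Then $V^*=0$ and $Q^*=r$, and a query at $s$ returns a sample from $\mu_{\sigma_s}$. Averaging the PAC condition over the data shows that any learner's output $\pi$ satisfies
$$\mathbb P\Big[\frac1S\sum_s g_{\sigma_s}(\pi(s))>\alpha d\Big]\le\delta\le\frac14.\tag{6}$$

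### A.1 Improving slightly on the expert

We first reduce the problem to two properties of the pair.

**Lemma 1.** *Suppose that $D_{\mathrm{TV}}(\mu_+,\mu_-)\le q$ and that $g_++g_-\ge2(\alpha+\kappa)d$ everywhere, where $0<\kappa\le1-\alpha$. Then every learner has cost at least $\lceil\kappa S\rceil/(2q)$. Moreover, every query has EIG at most $q\log2$ about the reward.*

*Proof.* We may assume $q\le1$. Write $\mu_\pm=(1-q)\mu^{\mathrm c}+q\mu'_\pm$ for probability measures $\mu^{\mathrm c},\mu'_\pm$. Generate each answer at $s$ by tossing an independent coin with heads probability $q$. On tails, sample from $\mu^{\mathrm c}$. On heads, sample from $\mu'_{\sigma_s}$ and call $s$ *revealed*.

The answer is a randomized function of an observation that equals $\sigma_s$ with probability $q$ and is erased otherwise. Data processing gives the EIG bound.

Let $N$ be the number of queries and $J$ the number of revealed states when the learner stops. Each coin is independent of the decision to make that query, so $\mathbb EJ\le q\,\mathbb EN$.

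Put $m=\alpha+\kappa$ and $w(a)=\max\{m-g_+(a)/d,\,-m\}\in[-1,1]$. The hypothesis and $g_\pm\ge0$ imply
$$g_\sigma(a)\ge(m-\sigma w(a))\,d\qquad\text{for }\sigma=\pm1 .$$

Condition on the learner's randomness, the transcript, the coins and the revealed signs. This fixes $\pi$ and leaves the unrevealed signs independent and uniform. With conditional probability at least $1/2$, the sum of $\sigma_sw(\pi(s))$ over unrevealed states is therefore nonpositive. In that case
$$\frac1S\sum_sg_{\sigma_s}(\pi(s))\ge\Big(\alpha+\kappa-\frac JS\Big)d .$$
By (6), $\mathbb P[J<\kappa S]\le1/2$. Hence $\mathbb EJ\ge\lceil\kappa S\rceil/2$. ∎

We now construct the pair. For $\eta\in(0,1/4]$, let $b=(1-\eta)^2d$ and define on $\mathbb R^d$
$$H_\sigma(a)=\max\{v\cdot a:\ |v|\le1,\ \sigma v_1\le\eta\},\qquad f_\sigma(a)=\max\{H_\sigma(a),\ b-\sigma a_1\}.\tag{7}$$
The first term opens a shallow valley in direction $\sigma e_1$. The second pushes the minimum far along that valley. Each $f_\sigma$ is convex, 1-Lipschitz and at least $\eta|a|$, so the rewards are admissible.

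**Lemma 2.** *The pair (7) satisfies $g_++g_-\ge2(1-3\eta)d$. On the set*
$$G=\{a:\ |a|\ge(1-\eta)d,\ |a_1|\le\eta|a|\}$$
*both $f_+$ and $f_-$ equal $|a|$. Both $\mu_\pm(G^c)$ and $D_{\mathrm{TV}}(\mu_+,\mu_-)$ are at most $3e^{-\eta^2d/2}$.*

*Proof.* We have $f_++f_-\ge2b$. At $a=\sigma be_1/(1+\eta)$, both terms defining $f_\sigma$ equal $\eta b/(1+\eta)$. Therefore
$$g_++g_-\ge\frac{2b}{1+\eta}\ge2(1-\eta)^3d\ge2(1-3\eta)d .$$

If $\sigma a_1\le\eta|a|$, taking $v=a/|a|$ shows that $H_\sigma(a)=|a|$. On $G$ we also have $b-\sigma a_1\le(1-\eta)|a|+\eta|a|$. Thus $f_\sigma=|a|$ on $G$.

Put $u=e^{-\eta^2d/2}$. We may assume $3u<1$, which implies $\eta\sqrt d\ge1$. Let $\omega_d$ be the volume of the unit ball, and let $\mu_0$ have density $e^{-|a|}/Z_0$, where $Z_0=d!\,\omega_d$. Under $\mu_0$, the radius is $\mathrm{Gamma}(d,1)$ and the direction is uniform. The Chernoff bound and the spherical cap bound (Ball, 1997, Lemma 2.2) show that each of
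$$\{|a|<(1-\eta)d\},\qquad\{a_1<-\eta|a|\},\qquad T=\{a_1>\eta|a|\}$$
has $\mu_0$-measure at most $u$. Since $f_+\ge|a|$ outside $T$,
$$\int_Ge^{-f_+}\ge(1-3u)Z_0,\qquad\int_{G^c\setminus T}e^{-f_+}\le2uZ_0 .$$

It remains to bound the mass of the valley $T$. Write $a=(a_1,a_\perp)$. Then $f_+(a)\ge\ell(a):=\eta a_1+\sqrt{1-\eta^2}\,|a_\perp|$. The set $T\cap\{\ell\le1\}$ is a double cone with apexes $0$ and $e_1/\eta$ and base radius $\sqrt{1-\eta^2}$. By homogeneity of $\ell$,
$$\frac1{Z_0}\int_Te^{-f_+}\le\frac{|T\cap\{\ell\le1\}|}{\omega_d}=\frac{\omega_{d-1}(1-\eta^2)^{(d-1)/2}}{\omega_d\,d\,\eta}\le\frac{e^{\eta^2/2}}{2\eta\sqrt d}\,u\le u .$$
Here we used $\omega_{d-1}/\omega_d\le\sqrt{(d+1)/(2\pi)}\le\sqrt d/2$.

Thus $\mu_+(G^c)\le3u$, and the same holds for $\mu_-$ by symmetry. The two measures have the same conditional law on $G$, so their total variation distance is at most $3u$. ∎

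*Proof of (2) and Proposition 1(i).* Take $\eta=(1-\alpha)/4$, so that $1-3\eta=\alpha+\eta$. Apply Lemma 1 with $\kappa=\eta$ and $q=3e^{-\eta^2d/2}$. The resulting cost bound is positive, so no policy is PAC under the prior. ∎

### A.2 Smooth rewards on a bounded action set

*Proof of Proposition 1(ii).* Keep $\eta=(1-\alpha)/4$ and let $\lambda=\eta^2d/50$. On $\mathcal A=\{|a|\le2d\}$, define
$$\tilde f_\sigma(a)=\min_{y\in\mathbb R^d}\Big\{f_\sigma(y)+\frac{|a-y|^2}{2\lambda}\Big\}+\frac{\lambda|a|^2}{2d^2}.$$
The first term is the Moreau envelope of a convex 1-Lipschitz function. It is convex, has $1/\lambda$-Lipschitz gradient, and lies between $f_\sigma-\lambda/2$ and $f_\sigma$. Its minimizer $y$ is within distance $\lambda$ of $a$. In particular, the condition number of $\tilde f_\sigma$ is at most $1+d^2/\lambda^2=1+2500\eta^{-4}$.

Let
$$G'=\{a:\ \big||a|-d\big|\le\eta d/2,\ |a_1|\le\eta|a|/2\}.$$
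Since $\lambda\le\eta d/200$, the $\lambda$-neighbourhood of $G'$ lies in $G$. Hence $\tilde f_+=\tilde f_-$ on $G'$.

The two Gamma tail bounds and the cap bound give $\mu_0(G'^c)\le4e^{-\eta^2d/10}$. The measures $\mu_\pm$ and $\mu_0$ agree conditionally on $G\supseteq G'$, so
$$\mu_\pm(G'^c)\le\mu_\pm(G^c)+\mu_0(G'^c)\le7e^{-\eta^2d/10}.$$

We have $\tilde f_\sigma\le f_\sigma+\lambda$ on $G'$ and $\tilde f_\sigma\ge f_\sigma-\lambda/2$ on $\mathcal A$. The modification therefore multiplies the odds of $G'^c$, and hence its probability, by at most $e^{3\lambda/2}$. The new expert distributions are within total variation distance $7e^{-0.07\eta^2d}\le7e^{-(1-\alpha)^2d/230}$.

Finally, $\tilde f_++\tilde f_-\ge2b-\lambda$. Evaluating at $\sigma be_1/(1+\eta)$ gives $\min\tilde f_\sigma\le\eta b/(1+\eta)+\lambda/2$. The new scaled regrets thus sum to at least $2(\alpha+\eta)d-2\lambda\ge2(\alpha+\eta/2)d$. Apply Lemma 1 with $\kappa=\eta/2$. ∎

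### A.3 High accuracy

*Proof of (3).* We use Assouad's method. Let $b=24\alpha d$ and
$$f_\sigma(a)=\max\{|a|,\ b-\sigma a_1/2\},\qquad a\in\mathbb R^d.$$
Evaluating at $2\sigma be_1/3$ gives $\min f_\sigma\le2b/3$. Hence $g_\sigma(a)\ge b/3=8\alpha d$ whenever $\sigma a_1\le0$.

Guess $\sigma_s$ by the sign of the first coordinate of $\pi(s)$. By (6), the expected fraction of correct guesses is at least $\frac34\cdot\frac78=\frac{21}{32}$.

Both $f_\pm$ equal $|a|$ outside the ball of radius $2b$. Inside it, they are nonnegative and differ by at most $2b$. This ball has volume $uZ_0$, where now
$$u=\frac{(2b)^d}{d!}\le(48e\alpha)^d\le\frac12 .$$
By symmetry, $\mu_\pm$ have the same normalizer $Z\ge Z_0/2$ and the same KL divergence $D$ in both directions. Thus
$$D=\frac1{2Z}\int(e^{-f_+}-e^{-f_-})(f_--f_+)\le(2b)^2u\le(300\alpha)^{d+2}.$$

Let $N_s$ count the queries at $s$. Let $t_s$ be the total variation distance between the laws of the transcript and output given $\sigma_s=+1$ and given $\sigma_s=-1$. Conditioning on the other signs and using the chain rule bounds the two KL divergences by $D\,\mathbb E[N_s\mid\sigma_s=\pm1]$. Averaging Pinsker's inequality over the two directions gives $t_s^2\le D\,\mathbb EN_s/2$.

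The guess at $s$ is correct with probability at most $(1+t_s)/2$. Therefore
$$\frac5{16}\le\frac1S\sum_st_s\le\sqrt{\frac{D\,\mathbb EN}{2S}},$$
and $\mathbb EN\ge S/(6D)$. ∎

## B Theoretical analysis of the learner

We first analyse one state. Write $g$ for its scaled regret, $z$ for a point with $g(z)=0$, and $\mu$ for the distribution with density $e^{-g}/Z$. The proof has three steps:

1. The procedure succeeds if some set of nearly maximal score has enough mass (Lemmas 3 and 4).
2. Such sets exist among ellipsoids and among polytopes (Lemmas 5 and 6).
3. A guarantee for every reward yields a posterior PAC guarantee.

### B.1 From scores to regret

**Lemma 3.** *For every Borel set $P$ and $t\in(0,1)$,*
$$\int_Pe^{(1-t)g}\,d\mu\le t^{-d}\,\mu\big(z+t(P-z)\big).$$
*In particular, $\mathbb E_\mu g\le d$.*

*Proof.* Convexity gives $g(z+t(a-z))\le tg(a)$. A change of variables then yields
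$$\mu\big(z+t(P-z)\big)\ge\frac{t^d}{Z}\int_Pe^{-tg(a)}\,da=t^d\int_Pe^{(1-t)g}\,d\mu .$$
For the last claim, take $P=\mathbb R^d$, apply Jensen's inequality and let $t\to1$. ∎

**Lemma 4.** *Let $\mathcal C$ have VC dimension at most $k$. Suppose some $P_*\in\mathcal C$ has $\mu(P_*)\ge p$ and $\operatorname{score}(P_*)\ge e^{-\tau}\Lambda$. Put $\tau_1=\min\{\tau,1\}$, let $\delta'\le1/4$, and take*
$$n=\left\lceil\frac{C}{p\tau_1^2}\Big(k\log\frac{2k}{p\tau_1}+\log\frac1{\delta'}\Big)\right\rceil .$$
*For each fixed $t\in(0,1)$, with probability at least $1-\delta'$ the procedure of Section 4 returns an action $\hat a$ with*
$$g(\hat a)\le\frac{(1-\theta)d\log(1/t)+3\tau}{1-t}.\tag{8}$$

*Proof.* The relative VC inequalities (Boucheron et al., 2005, Theorem 5.1) and Sauer's lemma imply that, with probability at least $1-\delta'/3$,
$$\sup_{P\in\mathcal C}\Big|\sqrt{\hat\mu(P)}-\sqrt{\mu(P)}\Big|\le2\sqrt{\frac{k\log(2n+1)+\log(24/\delta')}{n}}\le\frac{\tau_1\sqrt p}{20}.$$
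On this event $P_*$ is a candidate. Every candidate has $|\log(\mu(P)/\hat\mu(P))|\le\tau/4$ and $\mu(P)\ge p/5$. It follows that $\operatorname{score}(\hat P)\ge e^{-2\tau}\Lambda$.

The set $z+t(\hat P-z)$ belongs to $\mathcal C$. Its mass is therefore at most $\Lambda t^{\theta d}|\hat P|^\theta\le e^{2\tau}t^{\theta d}\mu(\hat P)$. By Lemma 3,
$$\mathbb E_\mu\big[e^{(1-t)g(a)}\,\big|\,a\in\hat P\big]\le e^{2\tau}t^{-(1-\theta)d}.$$

Let $m$ be the number of fresh demonstrations in $\hat P$. By the Chernoff bound, $m\ge np/10\ge\tau^{-1}\log(3/\delta')$ except with probability $\delta'/3$. Given $\hat P$ and $m$, these demonstrations $a^{(i)}$ are independent samples from $\mu(\cdot\mid\hat P)$. Markov's inequality gives, except with probability $\delta'/3$,
$$(1-t)\sum_{i=1}^mg(a^{(i)})\le m\big(2\tau+(1-\theta)d\log(1/t)\big)+\log(3/\delta').$$
Divide by $m(1-t)$ and use the convexity of $g$. ∎

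### B.2 Sets of high score have enough mass

A measure is *isotropic* if it has mean zero and identity covariance. We use two results about an isotropic log-concave vector $X$ in $\mathbb R^d$.

- **Thin shell** (Klartag & Lehec, 2025, Theorem 1.1). There is a universal $C_0$ such that $\operatorname{Var}|X|^2\le C_0d$.
- **Improved Lichnerowicz inequality** (Klartag, 2023, Theorem 1.3). If the density of $X$ is $e^{-\theta|a|^2/2}$ times an integrable log-concave function, then $\operatorname{Var}\psi(X)\le\theta^{-1/2}\,\mathbb E|\nabla\psi(X)|^2$ for every locally Lipschitz $\psi$.

**Lemma 5.** *Let $\mu$ be isotropic and log-concave, and let $B$ be the centred ball of radius $\sqrt d$. Then $\mu(B)\ge1/e$. For every ellipsoid $P$ and $\theta\in(0,1/16]$,*
$$\mu(P)\le\big(|P|/|B|\big)^\theta\,e^{C_0\theta^2d/2}.$$

*Proof.* Let $X\sim\mu$. The distribution function $\Phi$ of $|X|$ is continuous, and it is log-concave by Prékopa's theorem. Since $\Phi(|X|)$ is uniform and $\mathbb E|X|\le\sqrt d$, Jensen's inequality gives $\log\mu(B)\ge\mathbb E\log\Phi(|X|)=-1$.

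For $m\in\mathbb R^d$ and $\Sigma\succ0$, put
$$w(a)=\exp\Big(-\frac\theta2(a-m)^\top\Sigma^{-1}(a-m)\Big).$$
Let $\tilde\mu$ be the probability measure proportional to $w\mu$. Let $F_\theta(m,\Sigma)$ be the pair consisting of its mean and covariance. This map is smooth in $(\theta,m,\Sigma)$ for $\theta>0$.

*Step 1: derivatives at a fixed point.* Suppose $F_\theta(m,\Sigma)=(m,\Sigma)$, and pass to the coordinates $\Sigma^{-1/2}(a-m)$. There $\tilde\mu$ is isotropic and satisfies the hypotheses of both cited results.

On pairs $\xi=(v,M)$ with $M$ symmetric, use the Hilbert norm $\|\xi\|^2=|v|^2+\frac12\operatorname{tr}M^2$. Let $\mathcal K$ be the covariance operator of $(a,aa^\top)$ under $\tilde\mu$. The Lichnerowicz inequality gives
$$\langle\xi,\mathcal K\xi\rangle=\operatorname{Var}\big(v\cdot a+\tfrac12a^\top Ma\big)\le\theta^{-1/2}\big(|v|^2+\operatorname{tr}M^2\big)\le2\theta^{-1/2}\|\xi\|^2 .$$
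Hence $\|\theta\mathcal K\|\le1/2$. For $\iota=(0,I)$, the thin-shell theorem gives $\langle\iota,\mathcal K\iota\rangle\le C_0d/4$.

In these coordinates, the derivative of $\log w$ in direction $\xi$ is $\theta(v\cdot a+\frac12a^\top Ma)$. Its derivative in $\theta$ is $-|a|^2/2$. Since the mean of $\tilde\mu$ is zero, differentiation under the integral gives $DF_\theta=\theta\mathcal K$ and $\partial_\theta F_\theta=-\mathcal K\iota$.

By the implicit function theorem, the fixed point lies on a smooth curve of fixed points parametrized by $\theta$. Its normalized velocity is
$$\xi:=\big(\Sigma^{-1/2}\dot m,\ \Sigma^{-1/2}\dot\Sigma\,\Sigma^{-1/2}\big)=-(\mathrm{Id}-\theta\mathcal K)^{-1}\mathcal K\iota .$$
As $\mathcal K$ is positive semidefinite, this yields
$$\|\xi\|\le\sqrt{8d/\theta},\qquad\frac{\mathrm d}{\mathrm d\theta}\log\det\Sigma=2\langle\iota,\xi\rangle\ge-4\langle\iota,\mathcal K\iota\rangle\ge-C_0d.\tag{9}$$

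*Step 2: following the curve to zero.* Return to the original coordinates and follow the curve as $\theta$ decreases. For each unit vector $y$, (9) bounds the absolute derivative of $\log(y^\top\Sigma y)$ by $4\sqrt{d/\theta}$, which is integrable at zero. Thus $\Sigma$ stays between two positive multiples of $I$. By (9) again, $m$ stays bounded.

At any positive endpoint the curve has a limit, because its speed is bounded there. The limit is a fixed point, so Step 1 continues the curve. It therefore extends to all smaller positive $\theta$.

As $\theta\to0$, we have $w\to1$ pointwise with $w\le1$. Dominated convergence gives $\Sigma\to\operatorname{Cov}(\mu)=I$. Integrating (9), every fixed point of $F_\theta$ satisfies
$$\log\det\Sigma\ge-C_0\theta d.\tag{10}$$

*Step 3: a maximizer is a fixed point.* Fix $\theta$ and define $W(m,\Sigma)=(\det\Sigma)^{-\theta/2}\int w\,d\mu$. The density of $\mu$ is at most $Le^{-|a|/L}$ for some $L$. If $\Sigma$ has eigenvalues $s_i^2$, integrating in its eigenbasis gives
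$$W\le L'\prod_i\min\{s_i^{1-\theta},s_i^{-\theta}\},$$
with $L'$ independent of $(m,\Sigma)$. Also, $W\to0$ as $|m|\to\infty$, uniformly for $\Sigma$ in a compact set. So $W$ attains its maximum.

Differentiating $\log W$ in $m$ and $\Sigma^{-1}$ shows that a maximizer is a fixed point of $F_\theta$. At that point, Jensen's inequality gives
$$\Big(\int w\,d\mu\Big)^{-1}=\mathbb E_{\tilde\mu}[1/w]\ge e^{\theta d/2}.$$
With (10), this shows $\max W\le e^{C_0\theta^2d/2-\theta d/2}$.

Any ellipsoid can be written as $P=\{(a-m)^\top\Sigma^{-1}(a-m)\le d\}$. Then $|P|/|B|=\sqrt{\det\Sigma}$ and $w\ge e^{-\theta d/2}$ on $P$. Hence $\mu(P)\le e^{\theta d/2}(|P|/|B|)^\theta\max W$, as required. ∎

For high accuracy, we approximate a level set of $g$ directly.

**Lemma 6.** *Let $\theta=1$ and $\tau=\alpha d/6$ with $0<\alpha\le1$. Let $\mathcal C$ consist of the full-dimensional polytopes with at most $5^d$ facets. Then some $P_*\in\mathcal C$ has $\operatorname{score}(P_*)\ge e^{-\tau}\Lambda$ and $\mu(P_*)\ge(\alpha/60)^d$.*

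*Proof.* The set $K=\{g\le\tau\}$ is a convex body. By Fubini's theorem,
$$\int_K|K\cap(2y-K)|\,dy=2^{-d}|K|^2.$$
So $K$ contains a translate $y+K'$ of an origin-symmetric convex body with $|K'|\ge2^{-d}|K|$.

Take a $1/2$-net $U$ of the polar of $K'$, in the polar's own norm, with at most $5^d$ points. For every $a$,
$$\tfrac12\|a\|_{K'}\le\max_{u\in U}u\cdot a\le\|a\|_{K'} .$$
The polytope $P_*=y+\{a:\max_{u\in U}u\cdot a\le1/2\}$ therefore lies in $K$ and has volume at least $4^{-d}|K|$. Its score is at least $e^{-\tau}/Z$, while $\Lambda\le1/Z$.

For $x\ge\tau$, convexity gives $\{g\le x\}\subseteq z+(x/\tau)(K-z)$. Hence
$$Z=\int_0^\infty e^{-x}\,|\{g\le x\}|\,dx\le|K|\Big(1+\frac{d!}{\tau^d}\Big)\le2|K|(6/\alpha)^d .$$
It follows that $\mu(P_*)\ge\frac12e^{-d/6}(\alpha/24)^d\ge(\alpha/60)^d$. ∎

### B.3 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Put $\delta'=\delta/(2S)$. We first obtain $g(\hat a)\le\alpha d$ in one state with probability at least $1-\delta'$.

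*Any $\alpha\le1$.* Use Lemma 6 and take $t=1/2$. The right side of (8) is $6\tau=\alpha d$. Intersections of $j$ halfspaces in $\mathbb R^d$ have VC dimension at most $2(d+1)j\log_2(3j)$ (Blumer et al., 1989), so we may take $k=C^d$. Since $p=(\alpha/60)^d$ and $\tau_1\ge\alpha/6$, Lemma 4 needs
$$n\le(C/\alpha)^{d+2}\log\frac1{\alpha\delta'}.\tag{11}$$

*The range $\alpha\ge1/2$.* We claim that a batch size
$$n\le Cd^3e^{C(1-\alpha)^2d}\log(1/\delta')\tag{12}$$
suffices. If $d<1024$ or $1-\alpha>1/128$, this follows from (11). Otherwise, use ellipsoids with
$$\theta=\max\{4(1-\alpha),\,d^{-1/2}\}\le\tfrac1{32},\qquad\tau=\tfrac1{24},\qquad t=1-\tfrac\theta2 .$$
Since $\log(1/t)\le(1-t)/t$ and $\theta^2d\ge1$, the right side of (8) is at most
$$\frac{(1-\theta)d}{1-\theta/2}+\frac1{4\theta}\le\Big(1-\frac\theta2\Big)d+\frac{\theta d}4\le\alpha d .$$

An invertible affine map preserves masses and ratios of scores. To find $p$, we may therefore assume that $\mu$ is isotropic. Let $P_*$ be any ellipsoid with score at least $e^{-\tau}\Lambda$, and put $v=|P_*|/|B|$. Comparison with $B$ gives $\mu(P_*)v^{-\theta}\ge e^{-1-\tau}\ge1/3$. Lemma 5, applied with $2\theta$, then gives
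$$\mu(P_*)=\frac{\big(\mu(P_*)v^{-\theta}\big)^2}{\mu(P_*)v^{-2\theta}}\ge\frac19e^{-2C_0\theta^2d}=:p .$$
Ellipsoids have VC dimension at most $(d+1)(d+2)/2$, and $\theta^2d\le16(1-\alpha)^2d+1$. Lemma 4 now gives (12).

*The posterior guarantee.* Run the procedure in every state, using $2Sn$ queries. For every admissible reward, a union bound and (1) show that the resulting policy has regret above $\epsilon$ with probability at most $\delta/2$. Its posterior failure probability thus has expectation at most $\delta/2$. By Markov's inequality, the policy is PAC with probability at least $1/2$.

If it is not PAC, repeat with fresh demonstrations. The same argument applies with the current posterior as the prior. The expected number of rounds is at most two, so $N^*\le4Sn$. This proves (4) and (5). ∎

*Proof of Corollary 1.* Fix $\alpha_0=300^{-2}$.

On $[\alpha_0,1)$, $h(\alpha)$ is within constant factors of $(1-\alpha)^2$. The lower bound there follows from (2) and $1-\alpha\ge d^{-1/2}$. The upper bound follows from (4) when $\alpha\ge1/2$, and from (5) otherwise.

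On $(0,\alpha_0)$, each of $h(\alpha)$, $\log(1/(300\alpha))$ and $\log(C/\alpha)$ is within constant factors of $\log(1/\alpha)$. Both bounds then follow from (3) and (5). ∎
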